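\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=.72]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}

\title{The Affine Geometric Heat Flow and Collisions with Obstacles:\\ the Barrier Exponent $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The affine geometric heat flow of Liu, Fan and Belabbas plans a motion by deforming a curve, and it encodes a constraint $l\geq 0$ by multiplying the metric with the barrier $1+1/l$. We show that this barrier can fail, and determine how much it has to be strengthened. We consider the barriers $1+l^{-q}$ with $q\geq1$, for smooth systems of linear growth and obstacles with smooth boundary. If $q\geq 3/2$, the flow exists for all time from every collision-free initial curve, and the known bound on the endpoint error carries over. If $1\leq q<3/2$, then for each penalty, every system with an uncontrolled trajectory that grazes the obstacle quadratically has endpoints for which all initial curves of nearly minimal action hit the obstacle in finite time. For such endpoints and curves, exponents $q\geq3/2$ still let the distance to the obstacle tend to zero. For a double integrator with gravity and $1\leq q<3/2$, we give one admissible, collision-free trajectory that the flow drives into the obstacle for every penalty $\lambda\geq1$.
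\end{abstract}

\section{Introduction}

Consider a control system
\begin{equation}\label{sys}
\dot x=F_d(x)+F(x)u
\end{equation}
on $\R^n$, an obstacle $\{l\leq0\}$, and two states $x_i,x_f$ outside of it. We look for a control that takes $x_i$ to $x_f$ in a prescribed time $T$ while keeping $l>0$. Heat flow methods start from any collision-free curve between the two states. They let it descend an action that charges a large penalty $\lambda$ for the velocities which the system cannot produce.

This approach was introduced for driftless systems in~\cite{BL}. Obstacles were added in~\cite{LB}, by multiplying the metric with a barrier function that diverges on their boundary. Liu, Fan and Belabbas~\cite{LFB} extended the method to systems with drift through the {\it affine geometric heat flow} (AGHF). Their Theorem~1, in which there is no obstacle, bounds the endpoint error by $C\lambda^{-1/2}$ on an open set of initial curves built from a sublevel set of the action. In their Section~4 they use the barrier $1+1/l$, and argue informally that a flow which decreases the action will move away from the obstacle. Later work uses additive penalties or multipliers instead~\cite{FLB,Adu,KP}, and~\cite{KP} notes that barriers can be numerically unstable. Without drift, the heat flow of closed curves on a compact manifold exists for all time~\cite{Ott}. We know of no result deciding whether the AGHF with a barrier avoids the obstacle.

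Three questions have to be answered to extend the guarantee of~\cite{LFB} to obstacles: 1.~whether the curve can reach the obstacle in finite flow time, 2.~which barriers prevent this, 3.~whether they keep the curve at a positive distance. We answer them for the barriers $1+l^{-q}$, $q\geq1$, under the smoothness and growth conditions of Assumption~A below. Theorem~\ref{thm:safe} shows that $q\geq3/2$ always prevents collisions. Theorem~\ref{thm:collision} shows that no $q\in[1,3/2)$ does, for any system in which a trajectory of the drift grazes the obstacle quadratically. It also shows that, for these systems, no $q\geq1$ guarantees a positive distance. The threshold is not that of metric completeness: the obstacle is at finite distance for all $q<2$.

Here is the heuristic behind the number $3/2$. The barrier multiplies a Lagrangian that vanishes along the drift, so a curve that coasts past the obstacle is hardly repelled. But the barrier also multiplies the metric used for the gradient, and there it acts as friction. At distance $\delta$ the friction is about $\int(\delta+t^2)^{-q}dt\approx\delta^{1/2-q}$. A constant pull then gives $d\delta/ds\approx-\delta^{q-1/2}$, which reaches zero in finite time exactly when $q<3/2$. A drag integral of this kind also decides whether a body in a viscous fluid hits a wall~\cite{GH}. Our use of a singular integral of $l$ to prove positivity follows the entropy method of Bernis and Friedman for thin films~\cite{BF}.

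\section{Preliminaries}

\noindent{\bf Notation:} A dot is a derivative in $t\in[0,T]$, and $s$ is the time of the flow. Integrals without limits are over $[0,T]$. Positive constants $c,C$ may depend on the data, on $q$, on $\lambda$ and on a bound for the action, but not on $s$ or otherwise on the curve. We point out when they do not depend on $\lambda$. We write $X\asymp Y$ for $cY\leq X\leq CY$, and $l(t)$ for $l(x(t))$, and likewise for other functions of the state.

\medskip
\noindent{\bf Planning problem with an obstacle.} As in~\cite{LFB}, we complete $F(x)\in\R^{n\times m}$ to a square matrix $\bar F=(F_c|F)$.
\begin{description}
\item[Assumption A] The maps $F_d,F,F_c$ and $l$ are smooth, and the first three grow at most linearly. The matrix $\bar F$ is invertible everywhere, and $\nabla l\neq0$ on $\{l=0\}$.
\end{description}
A {\bf sketch} is a curve $v\in H^1([0,T],\R^n)$ from $x_i$ to $x_f$ with $l(v(t))>0$ for all $t$. The first two derivatives of $l$ along the drift are
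\[
g:=\nabla l\cdot F_d,\qquad h:=\nabla g\cdot F_d .
\]
For a curve $x$ we set $w:=\dot x-F_d(x)$. On a compact set of states,
\begin{equation}\label{lg}
\dot l=g+O(|w|),\qquad \dot g=h+O(|w|).
\end{equation}
Writing $w=F_cu_c+Fu$ defines the extracted control $u$. The {\bf integrated path} $\tilde x$ is the solution of~\eqref{sys} with this control and $\tilde x(0)=x_i$.

\section{A flow with a barrier}

Fix $\lambda\geq1$ and $q\geq1$. The metric of~\cite{LFB} is $G=S^{-1}$, where
\[
S:=BB^\top,\qquad B:=(\lambda^{-1/2}F_c\,|\,F).
\]
Let $b(l):=1+l^{-q}$ and $\beta:=1/b$. For bounded $l>0$ we have $\beta\asymp l^q$ and $\beta'\asymp l^{q-1}$. In particular $\beta\leq C\beta'\leq C$. Also $\beta\leq l$. The Lagrangian and the action are
\[
L:=\tfrac12\,b\,w^\top Gw=\tfrac12\,b\,(|u|^2+\lambda|u_c|^2),\qquad \cA:=\int L\,dt .
\]
The AGHF for the metric $bG$ is $\partial_sx=(bG)^{-1}(\frac{d}{dt}L_{\dot x}-L_x)$ with fixed endpoints; see the proof of~\cite[Lemma~1]{LFB}. We use its Hamiltonian form. Put
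\[
p:=bGw,\qquad H(x,p):=p\cdot F_d+\tfrac12\beta\,p^\top Sp,\qquad \mu:=\dot p+H_x .
\]
Then $\dot x=H_p$ and $L_x=-H_x$, so the flow is
\begin{equation}\label{flow}
\partial_sx=\beta S\mu,\qquad
H_x=(DF_d)^\top p+\tfrac12\beta'(p^\top Sp)\nabla l+\tfrac12\beta\,\partial_x(p^\top Sp).
\end{equation}
We also set
\[
\omega^2:=2L=\beta\,p^\top Sp,\qquad \cD^2:=\int\beta\,\mu^\top S\mu\,dt,\qquad \delta(s):=\min_tl(x(t,s)),
\]
and call $\delta$ the {\bf clearance}. Note that $|w|^2\leq\|S\|\beta\omega^2$, where $\|S\|$ has a bound independent of $\lambda$ on compact sets.

\begin{lemma}\label{lem:exist}
From every sketch, \eqref{flow} has a unique maximal solution on an interval $[0,s^*)$. It consists of sketches, is smooth for $s>0$, is bounded in $H^1$, and satisfies
\begin{equation}\label{energy}
\frac{d\cA}{ds}=-\cD^2,\qquad \|x(\cdot,s')-x(\cdot,s)\|_\infty^2\leq C\int_s^{s'}\cD\quad(s<s').
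\end{equation}
If $s^*<\infty$, then $x(\cdot,s)$ converges uniformly, as $s\to s^*$, to a curve that meets $\{l=0\}$.
\end{lemma}
\begin{proof}
The equation has the form $\partial_sx=\ddot x+Z(x,\dot x)$, where $Z$ is smooth for $l>0$ and has degree two in $\dot x$. On curves with bounded $H^1$ norm and clearance bounded below, $Z$ is Lipschitz from $H^1$ to $L^1$. The Dirichlet heat semigroup maps $L^1$ to $H^1_0$ with norm at most $Cs^{-3/4}$. The usual contraction argument and parabolic regularity~\cite{Henry} therefore give a unique local solution, smooth for $s>0$. Its lifetime is bounded below in terms of the $H^1$ norm and the clearance.

The identity in~\eqref{energy} is an integration by parts. Since $|\dot x|\leq C(1+|x|)(1+\omega)$, Gr\"onwall's inequality bounds the $H^1$ norm in terms of the action. The inequality in~\eqref{energy} follows from $\|\partial_sx\|_2\leq C\cD$ and from $\|y\|_\infty^2\leq2\|y\|_2\|\dot y\|_2$ for $y\in H_0^1$. If $s^*<\infty$, it gives a uniform limit. Were the clearance of this limit positive, the solution could be continued.
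\end{proof}

We say that the sketch {\bf collides} if $s^*<\infty$.

Both of our theorems rest on the following identity. By the $H^1$ bound, $l\geq c$ near $t=0$ and $t=T$, and $l\leq l_{\max}$ everywhere. Choose a smooth $\chi:[0,T]\to[0,1]$ that vanishes at $0$ and $T$ and equals $1$ at all times where $l$ can be small. Let
\[
\Psi(y):=\int_y^{l_{\max}+1}b(y')\,dy',\qquad \Phi:=\int\chi\,\Psi(l)\,dt,\qquad \xi:=\chi S\nabla l .
\]
By~\eqref{flow}, $d\Phi/ds=-\int\mu\cdot\xi\,dt$. Integrating by parts,
\begin{equation}\label{virial}
\frac{d\Phi}{ds}=N:=\int\big(p\cdot\dot\xi-H_x\cdot\xi\big)\,dt .
\end{equation}
As $|\dot\xi|\leq C(1+\beta|p|)$, the integrand of $N$ equals
\begin{equation}\label{integrand}
-\tfrac12\chi\,\beta'\,(p^\top Sp)(\nabla l^\top S\nabla l)+O(|p|+\beta|p|^2).
\end{equation}

\subsection{On guarantees for obstacle avoidance}

\begin{theorem}\label{thm:safe}
Let Assumption~A hold, and suppose that either (a) $q\geq3/2$, or (b) $q\geq1$ and $h\leq0$ on $\{l=0\}$. Then no sketch collides. Moreover, if the sketch has action at most $C_0$, then for every $s$ the integrated path satisfies
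\[
|\tilde x(T)-x_f|\leq C\lambda^{-1/2},\qquad \min_tl(\tilde x(t))\geq-C\lambda^{-1/2},
\]
where $C$ depends on $C_0$ but not on $\lambda$ or $s$.
\end{theorem}
Case (b) includes all driftless systems, so the collisions found below are caused by the drift.

\begin{proof}
By Lemma~\ref{lem:exist}, the first claim follows if $\delta$ is bounded below on bounded intervals of $s$.

(a) Let $Y:=\int l^{1-q}dt$, so that $1+Y\asymp1+\Phi$. Where $l$ is small, \eqref{integrand} is at most
\[
-c\beta'|p|^2+C|p|+C\beta|p|^2\leq C/\beta'+C\omega^2\leq Cl^{1-q}+C\omega^2 .
\]
Elsewhere it is at most $C(1+\omega^2)$. Hence $d\Phi/ds\leq C(1+\Phi)$, and $Y$ is bounded on bounded intervals of $s$.

Next write $\dot l^2=\dot l(\dot l-g)+\dot lg$. We apply Young's inequality to the first term and integrate the second by parts. With~\eqref{lg} and $\int l^{-q}|w|^2dt\leq C$, this gives
\[
\int l^{-q}\dot l^2dt\leq\frac12\int l^{-q}\dot l^2dt+C+\frac1{q-1}\int l^{1-q}\dot g\,dt .
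\]
The last integrand is at most $Cl^{1-q}(1+|w|)\leq C(l^{1-q}+l^{-q}|w|^2)$. Thus $\int l^{-q}\dot l^2dt\leq C(1+Y)$, and by the Cauchy--Schwarz inequality
\[
\int_{\delta}^{l(x_i)}y^{1/2-q}\,dy\leq\int l^{1/2-q}|\dot l|\,dt\leq Y^{1/2}\Big(\int l^{-q}\dot l^2dt\Big)^{1/2}\leq C(1+Y).
\]
Since $q\geq3/2$, the left side diverges as $\delta\to0$. This bounds $\delta$ below.

(b) Substituting $p=bGw$ in~\eqref{flow} gives
\[
\partial_sx=\dot w+\frac{\beta'}{\beta}\Big(\tfrac12(w^\top Gw)S\nabla l-\dot l\,w\Big)+O(|w|+|w|^2),
\]
while $\ddot l=h+\nabla l\cdot\dot w+O(|w|+|w|^2)$. If $\delta$ is small, it is attained at an interior time, where $\dot l=0$ and $\ddot l\geq0$. The hypothesis gives $h\leq Cl$, so at that time
\[
\partial_sl\geq-h+c|w|^2/l-C(|w|+|w|^2)\geq-Cl .
\]
The locally Lipschitz function $\delta$ therefore satisfies $d\delta/ds\geq-C\delta$ at almost every $s$ where it is small, and decays at most exponentially.

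The error bounds follow as in~\cite{LFB}. Since $b\geq1$, we have $\int(|u|^2+\lambda|u_c|^2)dt\leq2C_0$. So $x$ and $\tilde x$ lie in a compact set independent of $\lambda$, on which $|\frac d{dt}(x-\tilde x)|\leq C(1+|u|)|x-\tilde x|+C|u_c|$. Gr\"onwall's inequality gives $\|x-\tilde x\|_\infty\leq C\lambda^{-1/2}$.
\end{proof}

\section{Below the exponent $3/2$}

We now add the following hypothesis.
\begin{description}
\item[Assumption B] There are a solution $\bar x$ of $\dot x=F_d(x)$ on $[0,T]$ and a time $\bar t\in(0,T)$ such that $l(\bar x(t))>0$ for $t\neq\bar t$, $l(\bar x(\bar t))=0$ and $h(\bar x(\bar t))>0$.
\end{description}
It holds for short $T$ as soon as there is one state with $l=g=0<h$. Let $\nu:=\nabla l(\bar x(\bar t))$, and let $x^\eps$ be the trajectory of the drift with $x^\eps(\bar t)=\bar x(\bar t)-\eps\nu/|\nu|^2$. It enters the obstacle to a depth of about $\eps$. We take any endpoints with
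\begin{equation}\label{ends}
|x_i-x^\eps(0)|+|x_f-x^\eps(T)|\leq\eps^{3/2},
\end{equation}
fix $K>0$, and study curves with $\cA\leq K\eps^2$.

By Gr\"onwall's inequality these curves satisfy $\|x-\bar x\|_\infty\leq C\eps$. Hence there are $\gamma>0$ and a closed interval $J_0\subset(0,T)$ around $\bar t$ such that, for small $\eps$ and along each of these curves,
\[
h\geq\gamma\ \text{ on }J_0,\qquad l\geq\gamma\ \text{ off }J_0,\qquad g\ \text{ changes sign on }J_0 .
\]
None of this depends on $\lambda$. For each curve we pick a zero $t_0\in J_0$ of $g$ and define
\[
\tau:=|t-t_0|,\qquad r:=\big(l(t_0)+\tau^2\big)^{1/2},\qquad I:=\int\beta\,(p^\top Sp)^2dt .
\]
We will often use that $\int r^{-\alpha}dt\leq C$ for each $\alpha<1$.

\subsection{On curves of small action}

\begin{lemma}\label{lem:shape}
Let $\eps$ be below a threshold independent of $\lambda$. Every sketch with $\cA\leq K\eps^2$ satisfies
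\begin{equation}\label{sign}
\operatorname{sign}(t-t_0)\,g(t)\geq\tfrac\gamma2\,\tau-Cl(t)\qquad\text{for all }t\in[0,T].
\end{equation}
If moreover $\sup\omega\leq M$ or $I\leq M$, then $l\asymp r^2$, with constants depending on $M$.
\end{lemma}
\begin{proof}
For an interval $J$, write $V_J:=\int_J|w|dt$ and $l_J:=\max_Jl$. Since $\beta\leq l$, we have $V_J^2\leq C\cA|J|l_J$. In this paragraph the constants do not depend on $\lambda$. Off $J_0$, \eqref{sign} is clear. Let $t\in J_0$, let $J$ be the interval between $t_0$ and $t$, and suppose that the left side of~\eqref{sign} is less than $\gamma\tau/2$. By~\eqref{lg} it is at least $\gamma\tau-CV_J$, so $\tau\leq CV_J$. It follows that $\tau+V_J\leq C\cA l_J$. The oscillations of $l$ and $g$ on $J$ are then at most $C\cA l_J$. For small $\eps$ we get $l_J\leq2l(t)$ and $\tau+|g(t)|\leq Cl(t)$, which implies~\eqref{sign}.

If $\sup\omega\leq M$, then $V_J\leq C|J|l_J^{1/2}$. If $I\leq M$, then $|w|\leq C\beta|p|$ and H\"older's inequality give $V_J\leq C|J|^{3/4}l_J^{3/4}$. In both cases, \eqref{lg} and Young's inequality yield
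\[
|l(t')-l(t)-g(t)(t'-t)|\leq C|J|^2+\tfrac14l_J\qquad(t,t'\in J).
\]
Maximizing over $t'$ gives $l_J\leq\frac43\big(l(t)+|g(t)||J|\big)+C|J|^2$.

We now argue as in Glaeser's inequality for nonnegative functions. If $l(t)$ is small, then $t\in J_0$. Take $t'$ at distance $l(t)^{1/2}$ from $t$ with $g(t)(t'-t)\leq0$, and let $J$ join $t$ to $t'$. The last two inequalities give $0<l(t')\leq Cl(t)-\frac23|g(t)|l(t)^{1/2}$. Hence $|g|\leq Cl^{1/2}$, and this is trivially true where $l$ is not small. The bound on $l_J$ now gives
\[
l(t')\leq C\big(l(t)+|t-t'|^2\big)\qquad\text{for all }t,t'.
\]
With $t=t_0$ we obtain $l\leq Cr^2$. By~\eqref{sign}, $\tau\leq C(|g|+l)\leq Cl^{1/2}$. With $t'=t_0$ we then obtain $l(t_0)\leq Cl(t)$, and so $r^2\leq Cl$.
\end{proof}

From now on $\eps$ is below the threshold of Lemma~\ref{lem:shape}. Define $P(t):=\int_0^t|\mu|$ for $t\leq t_0$ and $P(t):=\int_t^T|\mu|$ for $t>t_0$.

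\begin{lemma}\label{lem:momentum}
Let $1\leq q<3/2$, and consider smooth sketches with $\cA\leq K\eps^2$.
\begin{enumerate}
\item[(a)] If $I\leq M$, then, with constants depending on $M$,
\begin{equation}\label{pbound}
|p|\leq C(1+\cD+P),\quad P\leq C\cD\,r^{1/2-q},\quad \int P\,dt\leq C\cD,\quad \int r^{2q-2}P^2dt\leq C\cD^2 .
\end{equation}
\item[(b)] There is $M_0$ such that $\cD\leq1$ implies $I\leq M_0$.
\item[(c)] For each $M$ there is $C_M>0$ such that, along the flow, $dI/ds\leq C_M$ whenever $I\leq M$.
\end{enumerate}
\end{lemma}
\begin{proof}
Off $J_0$, the $L^2$ norm of $p$ is bounded, and the $L^1$ norm of $\dot p=\mu-H_x$ is at most $C(1+\cD)$. So $|p|\leq C(1+\cD)$ there, in particular at $t=0$ and $t=T$.

(a) We prove~\eqref{pbound} using only the two properties
\begin{equation}\label{two}
l\asymp r^2,\qquad \int\beta'|p|\,dt\leq C .
\end{equation}
When $I\leq M$, the first is Lemma~\ref{lem:shape}. The second holds because $\int\beta'|p|dt\leq CI^{1/4}(\int r^{2q-8/3}dt)^{3/4}$.

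By~\eqref{flow}, $|\dot p|\leq C(1+\beta'|p|)|p|+|\mu|$. Gr\"onwall's inequality, applied from each endpoint towards $t_0$, gives the first bound. Next, $\int r^{2q}|\mu|^2dt\leq C\cD^2$, and the second bound follows by Cauchy--Schwarz. So does the third, because $\int P\,dt=\int\tau|\mu|dt$ and $2-2q>-1$. The fourth is Hardy's inequality. Indeed, with $\varrho:=l(t_0)^{1/2}+\tau\asymp r$, an integration by parts on each side of $t_0$ gives
\[
(2q-1)\int\varrho^{2q-2}P^2dt\leq2\int\varrho^{2q-1}P|\mu|\,dt\leq C\cD\Big(\int\varrho^{2q-2}P^2dt\Big)^{1/2}.
\]

(b) Let $H^0:=\frac12\beta p^\top Sp=\frac12\omega^2$. From $\dot x=F_d+H^0_p$ and $\dot p=\mu-(DF_d)^\top p-H^0_x$ we get
\[
\frac{d}{dt}H^0=H^0_x\cdot F_d+H^0_p\cdot\big(\mu-(DF_d)^\top p\big)=\frac{\beta'}{\beta}\,gH^0+O(H^0)+\beta p^\top S\mu .
\]
Put $\sigma:=(\beta\mu^\top S\mu)^{1/2}$, so that $\|\sigma\|_2=\cD\leq1$. By~\eqref{sign}, the Lipschitz function $\omega$ satisfies, almost everywhere on each side of $t_0$,
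\[
\frac{d\omega}{d\tau}\geq\Big(\frac{c\tau}{l}-C\Big)\omega-\sigma .
\]
Dropping $c\tau/l$ and integrating inwards from the endpoints, we find $\omega\leq C$. Lemma~\ref{lem:shape} then gives $l\asymp r^2$. Hence $c\tau/l\geq\alpha\tau/r^2$ for some constant $\alpha\in(0,1/4]$, and
\[
\frac{d}{d\tau}(r^{-\alpha}\omega)\geq-Cr^{-\alpha}\omega-r^{-\alpha}\sigma .
\]
Since $\int r^{-\alpha}\sigma\,dt\leq C$, a second integration gives $\omega\leq Cr^\alpha$. Thus $\beta'|p|\leq Cr^{q-2+\alpha}$, and~\eqref{two} holds. By~\eqref{pbound}, $|p|\leq Cr^{1/2-q}$, and so $I\leq C\int r^{2-2q}dt\leq M_0$.

(c) Let $U:=p^\top Sp$ and $k:=1+\beta'|p|$. The integrand of $I$ is $b^3(w^\top Gw)^2$. Its gradient in $w$ is $4Up$, and its gradient in $x$ is $O(\beta'|p|^4)$. We have $\partial_sw=\partial_t\partial_sx-DF_d\,\partial_sx$, and $\partial_sx$ vanishes at the endpoints. As $|\dot x|\leq Ck$, an integration by parts gives
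\[
\frac{dI}{ds}=\int\Big(-4U\dot p-8(p^\top S\dot p)\,p+O(k|p|^3)\Big)\cdot\beta S\Big(\dot p+O(k|p|)\Big)dt .
\]
With $E:=\int\beta|p|^2|\dot p|^2dt$, Young's inequality yields
\[
\frac{dI}{ds}\leq-cE+CI+C\int\beta(\beta')^2|p|^6dt .
\]
On each side of $J_0$ there is a time at which $|p|\leq C$. Integrating $\frac d{dt}|p|^2$ from there and using $l\asymp r^2$, we get $|p|^2\leq C(1+E)^{1/2}r^{1/2-q}$. Apply this to a factor $|p|^{10/3}$ of $|p|^6$:
\[
\int\beta(\beta')^2|p|^6dt\leq C(1+E)^{5/6}\int r^{3q-19/6}(\beta|p|^4)^{2/3}dt\leq C(1+E)^{5/6}I^{2/3}.
\]
The last step is H\"older's inequality, with $3(3q-19/6)\geq-1/2$. Hence $dI/ds\leq-cE+C(1+E)^{5/6}$, which is bounded above.
\end{proof}

\subsection{On the limits of global solutions}

A {\bf balanced extremal} is a continuous curve $x$ from $x_i$ to $x_f$, together with a bounded function $p$, of one of two kinds:
\begin{enumerate}
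\item $l(x)>0$ and $(x,p)$ solves $\dot x=H_p$, $\dot p=-H_x$ on all of $[0,T]$;
\item the same holds except at one time $t_*\in(0,T)$, at which $l(x(t_*))=0$ and
\begin{equation}\label{balance}
\big(p(t_*^-)-p(t_*^+)\big)\cdot(S\nabla l)(x(t_*))=0 .
\end{equation}
\end{enumerate}
The one-sided limits exist because $\dot p$ is bounded. The action of a balanced extremal is $\frac12\int\beta p^\top Sp\,dt$. Jumps of the costate at touch points are familiar from optimal control with state constraints~\cite{HSV}. Condition~\eqref{balance} says that the curve does not press on the obstacle.

\begin{lemma}\label{lem:limit}
Suppose that a sketch with $\cA\leq K\eps^2$ does not collide. If $1\leq q<3/2$, or if $\limsup_{s\to\infty}\delta(s)>0$, then there is a balanced extremal of action at most $K\eps^2$.
\end{lemma}
\begin{proof}
By~\eqref{energy}, $\cD^2$ is integrable on $(0,\infty)$, and the curve moves by $o(1)$ during a unit interval of $s$ as $s\to\infty$. So there are $s_j\to\infty$ with $\cD(s_j)\to0$ and $\delta(s_j)\to\limsup\delta$. After passing to a subsequence, $x(t,s_j+\theta)$ converges to a curve $x_*(t)$ uniformly in $t\in[0,T]$ and $\theta\in[0,1]$. We may also assume that $\cD(s_j+\theta)\to0$ for almost every $\theta$.

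Fix such a $\theta$ and a compact interval on which $l(x_*)>0$. There, $p(\cdot,s_j+\theta)$ is bounded in $L^2$ and $\mu\to0$ in $L^2$. So $\dot p$ is bounded in $L^1$, then $p$ is bounded, and then $\dot p$ is bounded in $L^2$. By compactness, $p$ converges uniformly on the interval to the momentum $p_*$ of $x_*$, and $(x_*,p_*)$ solves Hamilton's equations there. Fatou's lemma bounds the action of the limit by $K\eps^2$. If $l(x_*)>0$ on $[0,T]$, we are done. Otherwise $q<3/2$, and $l(x_*(t_*))=0$ for some $t_*$.

We first show that $I$ stays bounded. Take $M:=M_0+1$ in Lemma~\ref{lem:momentum}. Choose $s_0>0$ with $\cD(s_0)\leq1$ such that $\{s\geq s_0:\cD(s)>1\}$ has measure less than $1/(2C_M)$. Suppose that $I$ first reaches $M$ at a time $s>s_0$. There is $s'\in[s_0,s]$ with $\cD(s')\leq1$ and $s-s'\leq1/(2C_M)$. Parts (b) and (c) of the lemma give $I(s)\leq M_0+1/2$, a contradiction. Hence $I\leq M$ for all $s\geq s_0$, and both $l\asymp r^2$ and~\eqref{pbound} hold at these times.

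From $l\asymp r^2$ we see that $t_0$ tends to $t_*$ along our sequence, and that $t_*$ is the only contact time of $x_*$. From~\eqref{pbound} we see that $p_*$ is bounded. By~\eqref{integrand} and~\eqref{pbound}, the integrand of $N$ has absolute value at most
\[
C\big(1+\cD^2+P+r^{2q-2}P^2\big),
\]
and the last two terms have integral at most $C(\cD+\cD^2)$. Thus $|N|\leq C(1+\cD^2)$. For almost every $\theta$, the displayed bound converges in $L^1$ to a constant, so dominated convergence gives
\[
N(s_j+\theta)\to N_*:=\int\big(p_*\cdot\dot\xi_*+\dot p_*\cdot\xi_*\big)dt=\big(p_*(t_*^-)-p_*(t_*^+)\big)\cdot(S\nabla l)(x_*(t_*)),
\]
where $\xi_*$ is $\xi$ evaluated on $x_*$. Since $\int_{s_j}^{s_j+1}\cD^2ds\to0$, we can integrate in $\theta$ as well. By~\eqref{virial},
\[
\Phi(s_j+1)-\Phi(s_j)\to N_* .
\]
On the other hand, $0\leq\Psi(l)\leq Cr^{-\alpha}$ for any fixed $\alpha\in(2q-2,1)$. The functions $\Psi(l)$ are therefore uniformly integrable, and $\Phi(s_j)$ and $\Phi(s_j+1)$ both tend to the finite number $\int\chi\Psi(l(x_*))dt$. Hence $N_*=0$, which is~\eqref{balance}.
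\end{proof}

\subsection{On collisions in finite time}

It remains to exclude balanced extremals, which we do by linearizing along $\bar x$. A bar denotes evaluation on $\bar x$. Let $R(t)$ solve $\dot R=DF_d(\bar x)R$ with $R(\bar t)$ the identity, and define the positive definite matrices
\[
W_-:=\int_0^{\bar t}\bar\beta R^{-1}\bar SR^{-\top}dt,\qquad W_+:=\int_{\bar t}^T\bar\beta R^{-1}\bar SR^{-\top}dt,\qquad Q:=W_-^{-1}+W_+^{-1}.
\]
Let $\zeta$ be the unit vector along $\bar S(\bar t)\nu$, and set
\[
\nu':=\nu-\frac{\nu\cdot\zeta}{\zeta^\top Q\zeta}\,Q\zeta,\qquad \Delta_0:=\nu^\top Q^{-1}\nu,\qquad \Delta_1:=\nu'^\top Q^{-1}\nu'=\Delta_0-\frac{(\nu\cdot\zeta)^2}{\zeta^\top Q\zeta}.
\]
Since $\nu\cdot\zeta>0$, we have $0\leq\Delta_1<\Delta_0$.

\begin{theorem}\label{thm:collision}
Let Assumptions~A and~B hold, fix $\lambda\geq1$ and $q\geq1$, and let $K>0$ satisfy $2K\Delta_1<1$. There is $\eps_0>0$ such that the following holds for $0<\eps<\eps_0$, all endpoints satisfying~\eqref{ends}, and every sketch $v$ with $\cA(v)<K\eps^2$:
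\begin{enumerate}
\item[(i)] if $1\leq q<3/2$, then $v$ collides;
\item[(ii)] if $q\geq3/2$, then $v$ does not collide, but $\delta(s)\to0$ as $s\to\infty$.
\end{enumerate}
If also $2K\Delta_0>1$, then such sketches exist for all small $\eps$.
\end{theorem}
Both conditions on $K$ can always be met. In case (i) the colliding sketches then include a nonempty open sublevel set of the action, the kind of set on which Theorem~1 of~\cite{LFB} is proved. The theorem does not assume that the planning problem is feasible, but the problems in Sec.~\ref{sec:ball} and Sec.~\ref{sec:uni} are.

\begin{proof}
By Lemma~\ref{lem:limit} and Theorem~\ref{thm:safe}, (i) and (ii) follow if no balanced extremal has action at most $K\eps^2$. Suppose that $(x,p)$ is one. As before, $\|x-\bar x\|_\infty\leq C\eps$. If it has a contact time, then $|t_*-\bar t|\leq C\eps^{1/2}$, because $l(\bar x(t))\geq c(t-\bar t)^2$. If it has none, put $t_*:=\bar t$; then~\eqref{balance} holds trivially.

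Let $\pi:=R^\top p$, $\pi_-:=\pi(0)$ and $\pi_+:=\pi(T)$. The last two terms of $H_x$ in~\eqref{flow} are $O(|B^\top p||p|)$, so away from $t_*$\begin{equation}\label{pi}
|\dot\pi|\leq C\big(\eps+|B^\top p|\big)|\pi| .
\end{equation}
Fix $\rho>0$ so small that $[0,\bar t-\rho]$ contributes at least $W_-/2$ to the integral defining $W_-$. On this interval $\beta\geq c$, so $B^\top p$ has $L^2$ norm $O(\eps)$. By~\eqref{pi}, $\pi=\pi_-+O(\eps|\pi_-|)$ there. The action on this interval is then at least $c|\pi_-|^2$, whence $|\pi_-|\leq C\eps$. Since $|B^\top p|\leq C|\pi|$, inequality~\eqref{pi} now gives $\pi=\pi_-+O(\eps^2)$ on all of $[0,t_*)$. In the same way, $|\pi_+|\leq C\eps$ and $\pi=\pi_++O(\eps^2)$ on $(t_*,T]$.

The function $z:=R^{-1}(x-x^\eps)$ is $O(\eps^{3/2})$ at both endpoints. On the two sides of $t_*$ it satisfies
\[
\dot z=\bar\beta R^{-1}\bar SR^{-\top}\pi_\pm+O(\eps^2).
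\]
With $a:=z(\bar t)$, we get $\pi_\pm=\mp W_\pm^{-1}a+O(\eps^{3/2})$. Consequently
\[
2\cA=a^\top Qa+o(\eps^2),\qquad p(t_*^-)-p(t_*^+)=Qa+o(\eps).
\]
Condition~\eqref{balance} gives $\zeta^\top Qa=o(\eps)$, and $l(x(\bar t))\geq0$ gives $\nu\cdot a\geq\eps-O(\eps^2)$. Therefore
\[
\eps-o(\eps)\leq\nu'\cdot a\leq(\Delta_1\,a^\top Qa)^{1/2}\leq(2K\Delta_1)^{1/2}\eps+o(\eps),
\]
which is impossible for small $\eps$.

Finally, suppose that $2K\Delta_0>1$. A suitable multiple $a$ of $Q^{-1}\nu$ has $\nu\cdot a>1$ and $a^\top Qa<2K$. Put $\pi_\pm:=\mp W_\pm^{-1}a$ and solve, on the two sides of $\bar t$,
\[
\dot v=F_d(v)+\eps\bar\beta\bar SR^{-\top}\pi_\pm,\qquad v(\bar t)=x^\eps(\bar t)+\eps a .
\]
Then $v=\bar x+\eps y+O(\eps^2)$, where $y$ is continuous and $\nu\cdot y(\bar t)=\nu\cdot a-1>0$. So $l(v)>l(\bar x)$ on a fixed neighborhood of $\bar t$, and $l(v)/l(\bar x)\to1$ uniformly elsewhere. It follows that $l(v)>0$ and $2\cA(v)\leq\eps^2a^\top Qa+o(\eps^2)$. The endpoints of $v$ are within $O(\eps^2)$ of those of $x^\eps$. A correction supported off $J_0$, of size $O(\eps^{3/2})$ in $C^1$, moves them to $x_i,x_f$ and changes the action by $o(\eps^2)$.
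\end{proof}

\noindent{\bf Dependence on the penalty.} The threshold in Lemma~\ref{lem:shape} does not depend on $\lambda$, and Lemmas~\ref{lem:momentum} and~\ref{lem:limit} require no further smallness. The matrix $B$ and its derivatives are locally bounded uniformly in $\lambda\geq1$. So the proof gives a single $\eps_0$ for (i) and (ii) on any set of penalties on which $W_\pm$ and $1-2K\Delta_1$ have positive lower bounds and the direction of $S\nabla l$ is equicontinuous at $\bar x(\bar t)$.

\section{Applications and examples}

In the first two examples, time runs over $[-1,1]$, $\bar t=0$ and $1\leq q<3/2$. We fix a smooth function $\phi$ with values in $[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes near $\pm1$.

\subsection{Ball under a ceiling}\label{sec:ball}

Let $x_1$ be the distance of a ball below a ceiling, so that
\[
\dot x_1=x_2,\qquad \dot x_2=1+u,\qquad l=x_1 .
\]
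We take $\bar F$ to be the identity. The ball has to go from $x_i=(\frac12-\eps,-1)$ to $x_f=(\frac12-\eps,1)$, and its free flight would overshoot the ceiling by $\eps$. Assumption~B holds with $\bar x=(t^2/2,t)$, and
\[
R^{-1}SR^{-\top}=\begin{pmatrix}\lambda^{-1}+t^2&-t\\-t&1\end{pmatrix}.
\]
Since $\bar\beta$ is even, $W_-$ and $W_+$ differ only in the sign of their off-diagonal entries, and $Q$ is diagonal. Moreover $S\nabla l$ has the constant direction $\nu=(1,0)^\top$. Hence $\Delta_1=0$ and every $K$ is allowed. The matrices $W_\pm$ remain positive definite when $\lambda^{-1}$ is replaced by $0$, so $\eps_0$ does not depend on $\lambda$.

Now consider the sketch
\[
v_1(t)=t^2/2-\eps+2\eps\phi(t),\qquad v_2=\dot v_1 .
\]
For small $\eps$ it avoids the ceiling, and it solves the planning problem exactly with $u=2\eps\ddot\phi$. This control is supported where $l\geq1/8-\eps$, so the action is $O(\eps^2)$ uniformly in $\lambda$. For small $\eps$, {\it the flow drives this exact solution into the ceiling in finite time, for every $\lambda\geq1$}.

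\subsection{Unicycle at unit speed passing a disc}\label{sec:uni}

The first example of~\cite{LFB} is
\[
\dot x_1=\cos\theta,\qquad \dot x_2=\sin\theta,\qquad \dot\theta=u,
\]
with $G=\operatorname{diag}(\lambda,\lambda,1)$. We add the obstacle given by $l=x_1^2+x_2^2-1$. For $q=1$ this is exactly the construction of~\cite[Section~4]{LFB}, with the heading $\theta$ regarded as the original input.

Assumption~B holds with $\bar x=(t,1,0)$, since $h=2$. The linearization splits into the variable $x_1$ and a double integrator in $(x_2,\theta)$, so the computation above gives $\Delta_1=0$ again. Define a sketch by
\[
x_2=1-\eps/2+\eps\phi(t),\qquad \theta=\arcsin(\eps\dot\phi),\qquad x_1(t)=-1+\int_{-1}^t\cos\theta .
\]
For small $\eps$ it is a trajectory of the unicycle that avoids the disc. Its action is $O(\eps^2)$, and its endpoints are within $O(\eps^2)$ of those of $x^\eps$. For each $\lambda\geq1$ it therefore collides once $\eps$ is small enough. With the barrier $1+l^{-3/2}$, no sketch collides.

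\subsection{Bounds on the inputs}

In the dynamic extension of~\cite{LFB}, the state is $(x,u)$ and the drift is $(f(x,u),0)$. If $l$ depends only on $u$, then $g=h=0$. Under Assumption~A, Theorem~\ref{thm:safe}(b) then shows that the barrier $1+1/l$ keeps the inputs strictly within their bounds at every finite $s$. This agrees with the simulations in~\cite[Section~5.3]{LFB}, where the constraints involve only the inputs.

Our results do not cover $0<q<1$, where $\beta'$ is unbounded. We have also not determined how fast the clearance vanishes in Theorem~\ref{thm:collision}(ii). The heuristic of the introduction suggests exponential decay for $q=3/2$ and the rate $s^{-2/(2q-3)}$ for $q>3/2$.

\end{document}
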